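# Sharp Lower Bounds for Randomized Matrix–Vector Methods on Large, Diagonally Dominant Horizontal Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how far the error estimate of the projected Jacobi method of Mezzadri and Galligani can be improved by methods that access the two matrices through products and forward sweeps. If the matrices have unit diagonal and absolute off-diagonal column sums at most $\mu<1$, then $k$ rounds of projected Jacobi give an $l^1$-error of at most $\mu^{k+1}/(1-\mu)$ times the initial residual. We prove that no such method with $k$ rounds has a smaller dimension-independent bound. This holds even if the method is randomized, computes with exact real numbers, and spends any fixed number of products on preprocessing and on inner iterations with either matrix alone. The hard problems are defined by two symmetric M-matrices. For fixed $\mu$ and tolerance, their order is polynomial in the number of products and exponential in $k\log k$. For problems of much larger order, we prove that the factor $\mu$ per round cannot be improved in the Euclidean norm either. Hence, the dimension-independent square-root acceleration known for symmetric linear complementarity problems does not extend to the horizontal case.

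**Keywords** Horizontal linear complementarity problem · Projected methods · Lower bounds · Randomized algorithms

**Mathematics Subject Classification** 65K05 · 68Q17 · 90C33

## 1 Introduction

Horizontal linear complementarity problems (HLCPs) ask for two nonnegative, complementary vectors linked by a linear equation with two matrices, $A$ and $B$. They include linear complementarity problems (LCPs) [1] as the case $B=I$ and arise, for instance, in hydrodynamic lubrication [2]. Mezzadri and Galligani [3] introduced projected Jacobi and Gauss–Seidel methods for HLCPs and proved their convergence under strict column diagonal dominance. For the Jacobi method, their proof gives a contraction in the $l^1$-norm by the dominance ratio $\mu$, whatever the dimension. Modulus-based splittings were studied afterwards [4,5].

There are reasons to expect that other methods could do much better. For symmetric LCPs, momentum reduces the number of iterations from about $(1-\mu)^{-1}$ to about $(1-\mu)^{-1/2}$ [6]. Moreover, randomization is powerful on diagonally dominant matrices: polylogarithmically many products with a graph Laplacian suffice to recover a spectral approximation of it [7].

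The lower bounds known to us do not settle the question. Those for linear systems, deterministic [8] or randomized [9–12], concern classes defined by a spectrum or a condition number. The closest to our work is the theorem of Dereziński, Epperly and Meyer [10], by which condition number $\kappa$ and accuracy $\tau$ require $\Omega(\kappa\log(1/\tau))$ products. Its proof hides the matrix by a random rotation, which does not preserve diagonal dominance. For stochastic matrices, chain-shaped examples show that the discount factor limits the rate of value iteration and of its variants [13,14], but these results assume that the iterates stay in the span of the previous residuals.

Here we prove lower bounds within the diagonally dominant class, for randomized methods and without any span assumption. In Sect. 2, we define the competing methods and give the error bounds of the two projected iterations. In Sect. 3, we encode a product of substochastic matrices in an HLCP with two symmetric M-matrices. In Sect. 4, we show that, in high dimension, the $l^1$-estimate of the Jacobi method is optimal, including its constant. In Sect. 5, we treat the Euclidean norm, which needs a different construction and a much larger dimension. The main tool there is a sparse Gaussian perturbation that hides most of a permutation matrix from any bounded number of exact, adaptive products. Consequences and limitations are discussed in Sect. 6, and Sect. 7 concludes the paper.

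## 2 The Projected Iterations and the Competing Methods

The HLCP$(A,B,c)$ of order $n$ is
$$Ax-By=c,\qquad x\ge 0,\quad y\ge 0,\qquad x^{\mathrm T}y=0. \tag{1}$$
For $0<\mu<1$, let $\mathcal D_\mu$ be the class of pairs $(A,B)$ with unit diagonals and
$$\sum_{i\ne j}|a_{ij}|\le\mu,\qquad \sum_{i\ne j}|b_{ij}|\le\mu\qquad (j=1,\dots,n).$$
A scaling of the variables brings any pair of strictly column diagonally dominant matrices with positive diagonals into such a class. The solution $(x^*,y^*)$ exists and is unique.

By a *problem* we mean (1) together with a nonnegative, complementary starting pair $(x^{(0)},y^{(0)})$ and its residual $r=c-Ax^{(0)}+By^{(0)}$. The error of an output $(\hat x,\hat y)$ is
$$\mathrm{err}_p=\|(\hat x-x^*,\ \hat y-y^*)\|_p,\qquad p=1,2.$$

**Definition 2.1** A *method* is a possibly randomized procedure that computes arbitrary Borel functions of real numbers and learns about $A$ and $B$ only through operations of the following two kinds.

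(i) *Two sessions.* In one session the method computes products with $A$ or $A^{\mathrm T}$, and in the other it computes products with $B$ or $B^{\mathrm T}$. Each vector may depend on everything known before the operation and on the previous answers of the same session.

(ii) *A sweep.* The method chooses $q$ vectors. For $i=1,\dots,n$, it receives $(Az)_i$ and $(Bz)_i$ for the current value $z$ of each vector, and then overwrites their $i$-th components as it wishes. This counts as $q$ products with each matrix.

A method with *$k$ rounds and budget $N$* first performs any sequence of operations as preprocessing. It then receives $c,x^{(0)},y^{(0)},r$, performs $k$ further operations, called rounds, and returns $(\hat x,\hat y)$. Altogether, it uses at most $N$ products with each matrix.

By cutting the method off, we may assume that it respects these limits on every input. Any algorithm that uses $k$ adaptive products in total is a method with $k$ rounds. A single round can also contain a step of projected or modulus-based SOR, or a whole inner Krylov iteration with $A$ or with $B$. Between rounds, any form of extrapolation is allowed.

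The first estimate below follows from the contraction argument of [3, Theorem 2.1]. The second adapts the usual residual argument for linear relaxation.

**Proposition 2.1** *Let $(A,B)\in\mathcal D_\mu$. With $k$ rounds, the projected Jacobi and Gauss–Seidel methods attain, respectively,*
$$\mathrm{err}_1\le\frac{\mu^{k+1}}{1-\mu}\|r\|_1\qquad\text{and}\qquad \mathrm{err}_1\le\frac{\mu^{k}}{1-\mu}\|r\|_1. \tag{2}$$

*Proof* Write complementary pairs as $(w^+,w^-)$, where $w=x-y$, and put
$$T(w)=c+(I-A)w^+-(I-B)w^-.$$
The residual at $w$ is $T(w)-w$. By the identity $|a^+-b^+|+|a^--b^-|=|a-b|$, the map $T$ is a $\mu$-contraction in the $l^1$-norm, and
$$\mathrm{err}_1=\|w-w^*\|_1\le\frac{\|T(w)-w\|_1}{1-\mu}.$$
The Jacobi method iterates $T$. Its first iterate, $w^{(0)}+r$, needs no product, which gives the first bound.

The $i$-th Gauss–Seidel step replaces $w_i$ by $T_i(w)$. If the $i$-th residual component has modulus $\xi_i$, the step annihilates it and changes the other components by a vector of norm at most $\mu\xi_i$. Hence, the residual $r'$ after a sweep satisfies
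$$\|r'\|_1\le\|r\|_1-(1-\mu)\sum_i\xi_i,\qquad \|r'\|_1\le\mu\sum_i\xi_i.$$
Combining these inequalities with weights $\mu$ and $1-\mu$ gives $\|r'\|_1\le\mu\|r\|_1$, and the second bound follows. □

## 3 A Family of Symmetric HLCPs

We write $[m]=\{1,\dots,m\}$ and $\langle X,W\rangle=\sum_{i,j}X_{ij}W_{ij}$. Logarithms are natural. A matrix is *doubly substochastic* if it is nonnegative and all its row and column sums are at most one.

Fix $L>k$. Given $W_1,\dots,W_L\in\mathbb R^{m\times m}$ and $s\in[m]$, put
$$z_0=e_s,\qquad z_t=W_tz_{t-1}\quad(t=1,\dots,L).$$
A *chain algorithm* with budget $K$ is a deterministic procedure that uses at most $K$ adaptive products with each $W_t$ and at most $K$ with each $W_t^{\mathrm T}$. It works in stages $0,1,\dots,L$, subject to three rules:

- in stage 0, it does not know $s$;
- in stage $t\ge1$, it knows $s$ but uses neither $W_t$ nor $W_t^{\mathrm T}$;
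- the stages after $k+1$ are empty.

It returns estimates $\hat z_{k+1},\dots,\hat z_L$. We denote by $\mathcal H_t$ its history at the end of stage $t$, which includes $s$ when $t\ge1$.

A distribution of $(W_1,\dots,W_L,s)$ is *$(p,\varepsilon)$-hard* for budget $K$ if, for every such algorithm, the following event has probability at least $1-\varepsilon$: all the $W_t$ are doubly substochastic, and
$$\|\hat z_t-z_t\|_p\ge1-\varepsilon\qquad(t=k+1,\dots,L).$$

**Lemma 3.1** *Suppose that a $(p,\varepsilon)$-hard distribution exists for budget $K=N+1$, and let $n\ge(L+1)m$. For every method with $k$ rounds and budget $N$, there is a problem of order $n$, with symmetric M-matrices $(A,B)\in\mathcal D_\mu$ and with $r$ a coordinate vector, on which*
$$\mathrm{err}_p\ge(1-\varepsilon)\Big(\sum_{t=k+1}^L\mu^{pt}\Big)^{1/p}$$
*with probability at least $1-\varepsilon$.*

*Proof* Divide the first $(L+1)m$ indices into consecutive layers $V_L,V_{L-1},\dots,V_0$ of size $m$, in this order. Set $A=I-P$ and $B=I-Q$, with $P$ and $Q$ defined as follows. For odd $t$, the matrix $P$ has the block $\mu W_t$ in position $(V_t,V_{t-1})$ and its transpose in position $(V_{t-1},V_t)$. For even $t$, these blocks belong to $Q$. All other entries vanish.

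Let $x^{(0)}=0$, and let $y^{(0)}$ equal one on the odd layers and zero elsewhere. Regarding $e_s$ as a vector supported in $V_0$, put $c=e_s-By^{(0)}$. Then $r=e_s$.

Suppose that all the $W_t$ are doubly substochastic. Then $A$ and $B$ are symmetric M-matrices and $(A,B)\in\mathcal D_\mu$. Let $u$ equal $\mu^tz_t$ on $V_t$ and zero outside the layers, and let $u_e,u_o$ be its parts on the even and odd layers. We have $0\le u\le1$, $Pu_e=u_o$ and $Qu_o=u_e-e_s$. Substitution in (1) shows that
$$x^*=u_e,\qquad y^*=y^{(0)}-u_o.$$
Define $\hat z_t=\mu^{-t}\hat x|_{V_t}$ for even $t$, and $\hat z_t=\mu^{-t}(y^{(0)}-\hat y)|_{V_t}$ for odd $t$. Then
$$\mathrm{err}_p^p\ge\sum_{t=k+1}^L\mu^{pt}\|\hat z_t-z_t\|_p^p. \tag{3}$$

We now fix the random choices of the method and simulate it by a chain algorithm. Stage 0 contains the preprocessing and the product $By^{(0)}$. For $1\le t\le k$, we divide round $t$ between stages $t$ and $t+1$.

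If the round consists of two sessions, we use the fact that $W_t$ and $W_{t+1}$ belong to different matrices. The session with the matrix containing $W_{t+1}$ is run in stage $t$. The other session is run in stage $t+1$.

If the round is a sweep, the rows in $V_j$ require only products of $W_{j+1}^{\mathrm T}$ and $W_j$ with vectors on the two adjacent layers. These vectors do not change while the sweep crosses $V_j$. Thus, the blocks can be queried in nonincreasing order of their index. We assign the products with index greater than $t$ to stage $t$, and the others to stage $t+1$.

The simulation obeys the three rules and has budget $N+1$. The claim follows from (3), by averaging over the random choices of the method and then fixing a suitable instance. □

## 4 The Lower Bound in the $l^1$-Norm

We let each $W_t$ be, up to a small perturbation, the transition matrix of a random directed graph. A Gaussian perturbation limits the information carried by an exact product, as in lower bounds for sparse recovery [15]. The induction along the chain is the pointer-chasing argument of Nisan and Wigderson [16], written in terms of statistical distance (see also [17]). The facts from information theory that we use can be found in [18].

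**Theorem 4.1** *Let $\mu,\varepsilon\in\,]0,1[$, let $L>k\ge0$ and $N\ge1$ be integers, and let*
$$n\ge(N+1)^{2L}(8L/\varepsilon)^{21L}.$$
*For every method with $k$ rounds and budget $N$, there is a problem of order $n$, with symmetric M-matrices $(A,B)\in\mathcal D_\mu$ and $\|r\|_1=1$, on which*
$$\mathrm{err}_1\ge(1-\varepsilon)\,\frac{\mu^{k+1}-\mu^{L+1}}{1-\mu}$$
*with probability at least $1-\varepsilon$.*

*Proof* We construct a $(1,\varepsilon)$-hard distribution. Put
$$K=N+1,\quad \eta=\frac{\varepsilon}{8L},\quad m=\Big\lfloor\frac n{L+1}\Big\rfloor,\quad d=\lceil4K\eta^{-4}\log m\rceil,\quad \sigma=\frac{\eta}{2m^2}.$$
Then $m\ge K^{2L}\eta^{-20L}$. Since $\log m\le2Lm^{1/(2L)}$ and $10L\le\eta^{-2}$, we have
$$2d^L\eta^{-3}\le2\eta^{-3}(10KL\eta^{-4})^L\sqrt m\le K^L\eta^{-10L}\sqrt m\le m. \tag{4}$$

*The distribution.* Let $s$ and the pointers $F_t(j,h)$, for $t\in[L]$, $j\in[m]$ and $h\in[d]$, be uniform in $[m]$. Let $g_t$ be $m\times m$ matrices with standard normal entries. All these variables are independent. With $\mathbf 1$ the vector of ones, set
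$$M_t=\frac1d\sum_{j,h}e_{F_t(j,h)}e_j^{\mathrm T},\qquad W_t=(1-2\eta)M_t+\sigma(m\mathbf 1\mathbf 1^{\mathrm T}+g_t).$$
The columns of $M_t$ sum to one. By Chernoff's bound, a given row sum exceeds $1+\eta$ with probability at most $e^{-\eta^2d/3}\le m^{-85}$. If all entries of $g_t$ have modulus at most $m$, the second term of $W_t$ has entries in $[0,\eta/m]$. Therefore, except with probability
$$Lm^{-84}+2Lm^2e^{-m^2/2}\le\varepsilon/2,$$
every $W_t$ is doubly substochastic and satisfies $W_t\ge(1-2\eta)M_t$. Call this event $\mathcal A$.

*A hidden walk.* Let $h_1,\dots,h_L$ be uniform in $[d]$, independent of each other and of all other variables. Define
$$v_0=s,\qquad v_t=F_t(v_{t-1},h_t).$$
Fix a chain algorithm. Let $\Delta_t$ be the expected total variation distance between the law of $v_t$ given $\mathcal H_t$ and the uniform law. Since $s$ is unknown in stage 0, we have $\Delta_0=0$. We claim that
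$$\Delta_t\le\Delta_{t-1}+\eta^2. \tag{5}$$

Let $R$ collect $s,h_1,\dots,h_t$ and the variables that define the blocks other than $W_t$. Put $\mathcal G=(R,\mathcal H_{t-1})$. Then $\mathcal G$ determines $v_{t-1}$ and $h_t$. It also determines $\mathcal H_t$, because $W_t$ is not used in stage $t$.

Each product with $W_t$ or $W_t^{\mathrm T}$ consists of $m$ scalar measurements $\langle X,W_t\rangle$. Orthonormalize the matrices $X$ used before stage $t$ in the order in which they occur, omitting the dependent ones. We obtain at most $2Km$ orthonormal matrices $X_l$ and equivalent observations $o_l=\langle X_l,W_t\rangle/\sigma$. Each $X_l$ is determined by $R$ and the earlier observations. Given these and $F_t$, the variable $\langle X_l,g_t\rangle$ is standard normal. This has two consequences.

First, by Bayes' formula, the law of $F_t$ given $\mathcal G$ is proportional to
$$\prod_l\exp\Big(-\tfrac12\big(o_l-m\langle X_l,\mathbf 1\mathbf 1^{\mathrm T}\rangle-(1-2\eta)\langle X_l,M_t\rangle/\sigma\big)^2\Big).$$
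It therefore depends on $\mathcal G$ only through $\mathcal H_{t-1}$.

Second, $\langle X_l,M_t\rangle^2\le\|M_t\|_F^2\le m$. By the capacity bound for the Gaussian channel, each observation adds at most $\frac12\log(1+m/\sigma^2)\le4\log m$ to the mutual information $\mathrm I(F_t;\mathcal G)$. Since the pointers are independent of each other and of $R$,
$$\sum_{j,h}\mathrm I(F_t(j,h);\mathcal G)\le\mathrm I(F_t;\mathcal G)\le8Km\log m.$$

Let $\delta(j,h)\in[0,1]$ be the total variation distance between the law of $F_t(j,h)$ given $\mathcal G$ and the uniform law. It is determined by $\mathcal H_{t-1}$. The inequalities of Pinsker and Jensen give
$$\mathbb E\,\frac1{md}\sum_{j,h}\delta(j,h)\le\Big(\frac{4K\log m}{d}\Big)^{1/2}\le\eta^2.$$
By convexity of the distance, $\Delta_t\le\mathbb E\,\delta(v_{t-1},h_t)$. The label $h_t$ is independent of $(\mathcal H_{t-1},v_{t-1})$. Replacing the law of $v_{t-1}$ given $\mathcal H_{t-1}$ by the uniform law changes this expectation by at most $\Delta_{t-1}$. This proves (5).

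*The error.* Let $t>k$. If $\|\hat z_t\|_1\le2$, let $J_t$ be the set of indices at which $|\hat z_t|$ exceeds $\eta d^{-L}$. Otherwise, let $J_t$ be empty. This set is determined by $\mathcal H_t$, and $|J_t|\le2d^L/\eta\le\eta^2m$ by (4). Hence, (5) yields
$$\Pr(v_t\in J_t)\le2L\eta^2.$$
The vector $p_t=M_t\cdots M_1e_s$ is the law of $v_t$ given the instance, so that $\mathbb E\,p_t(J_t)\le2L\eta^2$. By Markov's inequality, $p_t(J_t)\le\varepsilon/2$ for all $t>k$, except with probability $4L^2\eta^2/\varepsilon=\varepsilon/16$.

Suppose that this event and $\mathcal A$ both hold. If $\|\hat z_t\|_1>2$, then $\|\hat z_t-z_t\|_1>1$. Otherwise, we sum over the support of $p_t$ outside $J_t$. As this support has at most $d^L$ elements and $z_t\ge(1-2\eta)^Lp_t$, we obtain
$$\|\hat z_t-z_t\|_1\ge(1-2\eta)^L(1-\varepsilon/2)-\eta\ge1-\varepsilon.$$
The distribution is thus $(1,\varepsilon)$-hard, and Lemma 3.1 completes the proof. □

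## 5 The Lower Bound in the Euclidean Norm

In the previous construction, $z_t$ is spread over many entries and has a small Euclidean norm. To keep this norm close to one, we now take each $W_t$ close to a permutation matrix. A product can then reveal many bits about every pointer, and the information count of Sect. 4 is no longer sufficient. We show instead that most pointers can be exchanged with many others without a large change in the law of the answers.

Throughout this section, $\ell=\log m$. For $G\subset[m]^2$, we write
$$\|X\|_G=\Big(\sum_{(i,j)\in G}X_{ij}^2\Big)^{1/2}.$$
We use the following theorem of Warren [19]: $q$ real polynomials of degree at most $\nu$ in $v\le q$ variables have at most $(4e\nu q/v)^v$ sign patterns in $\{-1,1\}^q$. Its application to sampled entries of low-rank matrices, in the first half of the next proof, follows Srebro, Alon and Jaakkola [20].

**Lemma 5.1** *Fix positive integers $K$ and $\alpha$, and let $\gamma=\ell^{-\alpha}$. For all large $m$, there is a set $G\subset[m]^2$, with at most $2\ell^2/\gamma^2$ elements in each row and column, that has the following property. If $S$ is a linear space of $m\times m$ matrices of rank at most $2K$, then all but at most $2\gamma^2m^2$ positions $(i,j)$ satisfy*
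$$|X_{ij}|\le\ell\,\|X\|_G\qquad\text{for every }X\in S. \tag{6}$$

*Proof* Write a matrix $X$ of rank at most $2K$ as a product of an $m\times2K$ and a $2K\times m$ matrix. The $m^2$ expressions $X_{ij}^2-1$ are then polynomials of degree four in $4Km$ variables. Shrinking $X$ slightly makes them all nonzero without changing the set $\{(i,j):|X_{ij}|>1\}$. By Warren's theorem, there are $\exp(O(m\ell))$ such sets.

Include each position in $G$ independently with probability $\ell^2/(\gamma^2m)$. A given set of more than $\gamma^2m^2$ positions is missed with probability at most $e^{-m\ell^2}$. A given row or column receives too many elements with probability at most $e^{-\ell^2/3}$. Hence, for large $m$, some $G$ satisfies the required bounds on rows and columns, together with
$$\operatorname{rank}X\le2K,\quad \max_{G}|X_{ij}|\le1\quad\Longrightarrow\quad\#\{(i,j):|X_{ij}|>1\}\le\gamma^2m^2. \tag{7}$$

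Now fix $S$, and call a position *exceptional* if (6) fails there. Equip $S$ with the Euclidean norm $(\|X\|_G^2+\rho\|X\|_F^2)^{1/2}$. For sufficiently small $\rho>0$, the functional $X\mapsto X_{ij}$ has norm greater than $\ell$ at every exceptional position. At the positions of $G$, it has norm at most one.

Let $\Gamma$ be a standard Gaussian element of this Euclidean space. The standard deviation of $\Gamma_{ij}$ is the norm of the functional just considered. The event $\max_G|\Gamma_{ij}|\le\ell/10$ therefore has probability at least $1-2m^2e^{-\ell^2/200}\ge0.9$. On this event, by (7), at most $\gamma^2m^2$ entries of $\Gamma$ exceed $\ell/10$ in modulus. Each exceptional entry does so with probability at least $0.9$, and hence does so on this event with probability at least $0.8$. Taking expectations shows that there are at most $\gamma^2m^2/0.8$ exceptional positions. □

If the columns of $Z,Y\in\mathbb R^{m\times K}$ are the vectors multiplied by $W$ and by $W^{\mathrm T}$, respectively, the answers determine $\langle X,W\rangle$ for $X$ in
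$$S=\{UZ^{\mathrm T}+Y\tilde U^{\mathrm T}:\ U,\tilde U\in\mathbb R^{m\times K}\}. \tag{8}$$
Given $G$, $S$, a number $\sigma\in\,]0,1]$ and a permutation $\pi$ of $[m]$, we call $j$ and $j'$ *exchangeable* if
$$\big|(e_{\pi(j)}-e_{\pi(j')})^{\mathrm T}X(e_j-e_{j'})\big|\le\sigma\|X\|_G\qquad\text{for every }X\in S. \tag{9}$$

**Lemma 5.2** *Let $G$ and $\gamma$ be as in Lemma 5.1, and put $D=\gamma^{-1}\lceil10K\ell/\sigma\rceil^{2K}$. For every space (8) and every permutation $\pi$, all but at most $(2K+5)\gamma m$ indices are exchangeable with at least $m/D$ indices.*

*Proof* Call a row or column *good* if it contains at most $\gamma m$ exceptional positions. At most $2\gamma m$ rows and $2\gamma m$ columns are not good.

Every finite family of vectors in $\mathbb R^K$ contains a basis of its span in which all members have coefficients in $[-1,1]$. This classical fact follows by choosing a basis of maximal volume and applying Cramer's rule. Denote the rows of $Y$ and $Z$ by $Y_i$ and $Z_j$. We can thus choose at most $K$ good rows $i_a$ such that
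$$Y_i=\sum_a\lambda_{ia}Y_{i_a},\qquad|\lambda_{ia}|\le1,$$
for every good row $i$.

Let $\mathcal C$ be the set of good columns with no exceptional position in the rows $i_a$. In the same way, choose at most $K$ columns $j_b\in\mathcal C$ such that
$$Z_j=\sum_b\zeta_{jb}Z_{j_b},\qquad|\zeta_{jb}|\le1,$$
for every $j\in\mathcal C$. Let $\mathcal R$ be the set of good rows with no exceptional position in the columns $j_b$. Each of $\mathcal R$ and $\mathcal C$ omits at most $(K+2)\gamma m$ indices.

Put $\delta=\sigma/(5K\ell)$, and divide $[-1,1]^{2K}$ into $\lceil2/\delta\rceil^{2K}=\gamma D$ cells of side at most $\delta$. Assign each $j\in\mathcal C$ with $\pi(j)\in\mathcal R$ to the cell containing $(\lambda_{\pi(j),\cdot},\zeta_{j,\cdot})$, padded with zeros if necessary. At most $(2K+4)\gamma m$ indices remain unassigned. At most $\gamma m$ indices lie in cells with fewer than $m/D$ members. It remains to prove that two indices $j,j'$ in the same cell are exchangeable.

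Write $i=\pi(j)$, $i'=\pi(j')$, $u=e_i-e_{i'}$ and $v=e_j-e_{j'}$. Define
$$\tilde u=\sum_a(\lambda_{ia}-\lambda_{i'a})e_{i_a},\qquad \tilde v=\sum_b(\zeta_{jb}-\zeta_{j'b})e_{j_b}.$$
Then $(u-\tilde u)^{\mathrm T}Y=0$ and $Z^{\mathrm T}(v-\tilde v)=0$. For $X\in S$, it follows that $(u-\tilde u)^{\mathrm T}X(v-\tilde v)=0$, that is,
$$u^{\mathrm T}Xv=\tilde u^{\mathrm T}Xv+u^{\mathrm T}X\tilde v-\tilde u^{\mathrm T}X\tilde v.$$
No exceptional position occurs on the right-hand side. Since $\|u\|_1,\|v\|_1\le2$ and $\|\tilde u\|_1,\|\tilde v\|_1\le K\delta\le1$, we conclude that
$$|u^{\mathrm T}Xv|\le5K\delta\ell\,\|X\|_G=\sigma\|X\|_G.\qquad\square$$

We also need a form of the standard Gaussian change of measure. In it, the space $S$ may depend on the answers.

**Lemma 5.3** *Let $g$ have independent standard normal entries on $G$ and zeros elsewhere. Consider a deterministic procedure that makes a bounded number of adaptive measurements $\langle X,W\rangle$, and let $S$ be the span of the matrices $X$ that it uses. Let $\Pr$ and $\Pr'$ be the laws of its answers for $W=C+\sigma g$ and $W=C'+\sigma g$, where $C,C'$ are fixed. If $\mathcal E$ is an event, determined by the answers, on which*
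$$|\langle X,C-C'\rangle|\le\sigma\|X\|_G\qquad\text{for every }X\in S, \tag{10}$$
*then $\Pr(\mathcal E)\le2\Pr'(\mathcal E)^{1/2}$.*

*Proof* Stop the procedure just before any measurement that would make (10) false. This does not affect the runs in $\mathcal E$, so we may assume that (10) always holds.

From each measurement matrix, subtract a combination of the earlier ones so that its restriction to $G$ becomes orthogonal to theirs. If this restriction is zero, then (10) shows that the answer is the same known number under both laws, and we omit it. Normalize the remaining matrices so that $\|X_l\|_G=1$.

Given the past, $o_l=\langle X_l,W-C'\rangle/\sigma$ is normal with variance one. Its mean is zero under $\Pr'$ and $\delta_l=\langle X_l,C-C'\rangle/\sigma$ under $\Pr$. Applying (10) to $\sum_l\delta_lX_l$ gives $\sum_l\delta_l^2\le1$. The likelihood ratio $\Lambda=\exp\sum_l(\delta_lo_l-\delta_l^2/2)$ therefore satisfies
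$$\mathbb E'\Lambda^2\le e\,\mathbb E'\exp\sum_l(2\delta_lo_l-2\delta_l^2)=e.$$
The Cauchy–Schwarz inequality proves the claim. □

**Theorem 5.1** *Let $\mu,\varepsilon\in\,]0,1[$, $k\ge0$ and $N\ge1$. There is an $n_0=n_0(\mu,\varepsilon,k,N)$ with the following property. For every $n\ge n_0$ and every method with $k$ rounds and budget $N$, there is a problem of order $n$, with symmetric M-matrices $(A,B)\in\mathcal D_\mu$ and $\|r\|_1=\|r\|_2=1$, on which*
$$\mathrm{err}_2\ge(1-\varepsilon)\,\frac{\mu^{k+1}}{\sqrt{1-\mu^2}}$$
*with probability at least $1-\varepsilon$.*

*Proof* For arbitrary fixed $L>k$, $K$ and $\varepsilon$, we construct a $(2,\varepsilon)$-hard distribution for all large $m$. The theorem then follows from Lemma 3.1, applied with $\varepsilon/2$ and a sufficiently large $L$.

*The distribution.* Put $\eta=\varepsilon/(2L)$ and $\alpha_1=1$. Given $\alpha_t$, let
$$\gamma_t=\ell^{-\alpha_t},\qquad\sigma_t=\frac{\eta\gamma_t^2}{4\ell^3},\qquad\beta_t=(2K+5)\gamma_t,$$
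and let $G_t$ and $D_t$ be given by Lemmas 5.1 and 5.2. For large $m$, the number $D_t$ is bounded by a fixed power of $\ell$. We can thus choose an integer $\alpha_{t+1}$, independent of $m$, such that
$$D_t\sqrt{\beta_{t+1}}\to0\qquad(m\to\infty). \tag{11}$$

Let $s$ be uniform in $[m]$, let $\pi_t$ be uniform permutations, and let $g_{t,ij}$ be standard normal variables, all independent. Define
$$W_t=(1-\eta)\sum_je_{\pi_t(j)}e_j^{\mathrm T}+\sigma_t\sum_{(i,j)\in G_t}(\ell+g_{t,ij})e_ie_j^{\mathrm T}.$$
With probability tending to one, all $|g_{t,ij}|$ are at most $\ell$. In that case, the second term is nonnegative and has row and column sums at most $\eta$, so that $W_t$ is doubly substochastic.

*The hidden path.* Put $v_0=s$ and $v_t=\pi_t(v_{t-1})$, and fix a chain algorithm. Let $\varphi_t(\beta)$ be the supremum of $\Pr(v_t\in J)$ over all random sets $J\subset[m]$ of size at most $\beta m$ that are determined by $\mathcal H_t$ and $\pi_{t+1},\dots,\pi_L$. Since $s$ is unknown in stage 0, we have $\varphi_0(\beta)\le\beta$. We claim that
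$$\varphi_t(\beta)\le\varphi_{t-1}(\beta_t)+2D_t\sqrt\beta. \tag{12}$$

Let $S_t$ be the space (8) generated by the products with $W_t$ and $W_t^{\mathrm T}$ up to the end of stage $t$. It is determined by $\mathcal H_{t-1}$, since stage $t$ contains no such product. Let $J'$ be the set of indices that are exchangeable with fewer than $m/D_t$ indices, with respect to $G_t,S_t,\sigma_t,\pi_t$. This set is determined by $\mathcal H_{t-1}$ and $\pi_t$, and $|J'|\le\beta_tm$ by Lemma 5.2. Hence,
$$\Pr(v_{t-1}\in J')\le\varphi_{t-1}(\beta_t). \tag{13}$$

Let $J$ be as in the definition of $\varphi_t(\beta)$. Condition on $s$ and on the variables defining all blocks other than $W_t$. The index $j=v_{t-1}$ is then fixed. Up to the end of stage $t$, the algorithm is a deterministic procedure that measures $W_t$, and $J$ is a function of its answers. Writing $j\sim j'$ for exchangeability, we have
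$$\Pr(v_t\in J,\ j\notin J')\le\frac{D_t}{m}\sum_{j'=1}^m\Pr(\pi_t(j)\in J,\ j\sim j'). \tag{14}$$

Fix $j'$ and a value $\pi$ of $\pi_t$, and let $\pi'$ be $\pi$ with its values at $j$ and $j'$ exchanged. The means of $W_t$ under $\pi$ and $\pi'$ differ by
$$(1-\eta)(e_{\pi(j)}-e_{\pi(j')})(e_j-e_{j'})^{\mathrm T}.$$
For this fixed $\pi$, the event $\{\pi(j)\in J,\ j\sim j'\}$ is determined by the answers, and on it (9) implies (10). Since $\pi(j)=\pi'(j')$, Lemma 5.3 gives
$$\Pr(\pi_t(j)\in J,\ j\sim j'\mid\pi_t=\pi)\le2\Pr(\pi_t(j')\in J\mid\pi_t=\pi')^{1/2}.$$
If $\pi$ is uniform, so is $\pi'$. Averaging over $\pi$ and $j'$, and using the concavity of the square root, we bound the right-hand side of (14) by
$$2D_t\Big(\frac1m\sum_{j'}\Pr(\pi_t(j')\in J)\Big)^{1/2}=2D_t\Big(\frac{\mathbb E|J|}{m}\Big)^{1/2}\le2D_t\sqrt\beta.$$
Removing the conditioning and adding (13) proves (12). By (11) and induction,
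$$\varphi_t(\beta_{t+1})\to0\qquad(t=0,\dots,L). \tag{15}$$

*The error.* Suppose that all $|g_{t,ij}|$ are at most $\ell$. Then $\|z_t\|_2\le1$, and the component of $z_t$ at $v_t$ is at least $(1-\eta)^L\ge1-\varepsilon/2$. Thus, $\|\hat z_t-z_t\|_2<1-\varepsilon$ implies that $\|\hat z_t\|_2\le2$ and that the component of $\hat z_t$ at $v_t$ exceeds $\varepsilon/2$.

A vector of norm at most two has at most $16/\varepsilon^2$ such components. For $t>k$, the index $v_t$ would then belong to a set determined by $\mathcal H_t$, whose size is at most $\beta_{t+1}m$ when $m$ is large. By (15), the probability that this happens for some $t>k$ tends to zero. The distribution is therefore $(2,\varepsilon)$-hard for large $m$. □

## 6 Consequences and Analysis

We first compare the lower bounds with Proposition 2.1. We say that a method *guarantees* a bound if the bound holds with probability at least $1/2$ on every problem, of every order, with symmetric M-matrices $(A,B)\in\mathcal D_\mu$. Letting $L\to\infty$ in Theorem 4.1, and $\varepsilon\to0$ in both theorems, gives the following result.

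**Corollary 6.1** *Consider a method with $k$ rounds and budget $N$, both independent of $n$.*

(i) *If it guarantees $\mathrm{err}_1\le\tau\|r\|_1$, then $\tau\ge\mu^{k+1}/(1-\mu)$.*

(ii) *If it guarantees $\mathrm{err}_2\le\tau\|r\|_2$, then $\tau\ge\mu^{k+1}/\sqrt{1-\mu^2}$.*

The projected Jacobi method attains the value in (i) on the whole class $\mathcal D_\mu$, with one product per matrix and round. It is therefore exactly optimal in this sense, and the projected Gauss–Seidel method is optimal to within one sweep.

Part (ii) separates HLCPs from LCPs. Put $\kappa=(1+\mu)/(1-\mu)$, which bounds the condition numbers of our matrices. If $B=I$ and $A$ is symmetric, then (1) amounts to minimizing $\frac12x^{\mathrm T}Ax-c^{\mathrm T}x$ over $x\ge0$. The accelerated projected gradient method [6] then gives $\mathrm{err}_2\le\tau\|r\|_2$, for $\tau\le1/2$, with $O(\sqrt\kappa\log(\kappa/\tau))$ products. With two symmetric matrices, instead, (ii) and the inequality $\log(1/\mu)\le2/(\kappa-1)$ force
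$$k+1\ge\frac{\kappa-1}{2}\log\frac1\tau.$$
This bound counts rounds, each of which may contain long inner iterations with $A$ and with $B$ separately. The cost thus lies in passing information between the two matrices.

The same distributions also give bounds for nonsymmetric linear systems.

**Corollary 6.2** *Fix $\mu,\varepsilon\in\,]0,1[$, $k\ge1$ and $p\in\{1,2\}$, and let $n$ be sufficiently large. For every randomized algorithm for $Hx=c$ that uses $k$ products with $H$ or $H^{\mathrm T}$, there are a coordinate vector $c$ and an M-matrix $H$ of order $n$, with unit diagonal and absolute off-diagonal row and column sums at most $\mu$, such that*
$$\|\hat x-H^{-1}c\|_p\ge(1-\varepsilon)\frac{\mu^{k+1}}{(1-\mu^p)^{1/p}}$$
*with probability at least $1-\varepsilon$.*

*Proof* Let the only nonzero blocks of $I-H$ be $\mu W_t$ in the positions $(V_t,V_{t-1})$, and let $c=e_s$. The solution equals $\mu^tz_t$ on $V_t$. We simulate the $t$-th product by querying the blocks of index greater than $t$ in stage $t$ and the others in stage $t+1$. This is a chain algorithm. The hard distributions of Sects. 4 and 5, with $\varepsilon/2$ and a large $L$, give the claim as in Lemma 3.1. □

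These results have three limitations. First, they do not cover methods that read the entries of the matrices freely, factorize them, or reorder the unknowns before a sweep.

Second, the dimension must be large. With $L=k+1$ and $\varepsilon=1/2$, Theorem 4.1 gives $\mathrm{err}_1\ge\mu^{k+1}/2$ for $k$ up to a constant multiple of $\log n/\log\log n$ when the budget is polylogarithmic in $n$. It does not exclude faster convergence after that point. The dimension required by our proof of Theorem 5.1 is far larger, because the exponents $\alpha_t$ grow geometrically. We do not know the best dimension in either theorem.

Third, in the Euclidean norm we claim only the lower bound, and not a matching upper bound in terms of $\|r\|_2$.

## 7 Conclusions

We have shown that the dimension-independent $l^1$-estimate of the projected Jacobi method for column diagonally dominant HLCPs cannot be improved by methods based on a bounded number of products and forward sweeps. Randomization, exact arithmetic, preprocessing and inner iterations with either matrix do not change the optimal value, even for symmetric M-matrices. We have also shown that, in sufficiently high dimension, the same factor per round is a barrier in the Euclidean norm, where symmetric LCPs admit a square-root acceleration. A better worst-case guarantee must therefore depend on the dimension, use a stronger access to the matrices, or rely on further assumptions on the problem.

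## References

1. Cottle, R.W., Pang, J.S., Stone, R.E.: The Linear Complementarity Problem. SIAM, Philadelphia (2009)
2. Mezzadri, F., Galligani, E.: An inexact Newton method for solving complementarity problems in hydrodynamic lubrication. Calcolo **55**, 1 (2018)
3. Mezzadri, F., Galligani, E.: Splitting methods for a class of horizontal linear complementarity problems. J. Optim. Theory Appl. **180**, 500–517 (2019)
4. Mezzadri, F., Galligani, E.: Modulus-based matrix splitting methods for horizontal linear complementarity problems. Numer. Algorithms **83**, 201–219 (2020)
5. Zheng, H., Vong, S.: On convergence of the modulus-based matrix splitting iteration method for horizontal linear complementarity problems of $H_+$-matrices. Appl. Math. Comput. **369**, 124890 (2020)
6. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
7. Jambulapati, A., Shiragur, K., Sidford, A.: Efficient structured matrix recovery and nearly-linear time algorithms for solving inverse symmetric M-matrices. arXiv:1812.06295 (2018); merged into arXiv:2310.18265
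8. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
9. Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B.: The gradient complexity of linear regression. arXiv:1911.02212 (2019)
10. Dereziński, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)
11. Shamir, O.: A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874 (2026)
12. Chen, C., Epperly, E.N.W., Mahoney, M.W., Meyer, R.A., Urschel, J.: A new angle on matrix-vector complexity. arXiv:2611.31955 (2026)
13. Goyal, V., Grand-Clément, J.: A first-order approach to accelerated value iteration. Oper. Res. **71**, 517–535 (2023)
14. Lee, J., Ryu, E.K.: Accelerating value iteration with anchoring. arXiv:2305.16569 (2023)
15. Price, E., Woodruff, D.P.: Lower bounds for adaptive sparse recovery. In: Proceedings of the 24th ACM–SIAM Symposium on Discrete Algorithms (2013)
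16. Nisan, N., Wigderson, A.: Rounds in communication complexity revisited. SIAM J. Comput. **22**, 211–219 (1993)
17. Yehudayoff, A.: Pointer chasing via triangular discrimination. Combin. Probab. Comput. **29**, 485–494 (2020)
18. Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley, Hoboken (2006)
19. Warren, H.E.: Lower bounds for approximation by nonlinear manifolds. Trans. Am. Math. Soc. **133**, 167–178 (1968)
20. Srebro, N., Alon, N., Jaakkola, T.: Generalization error bounds for collaborative prediction with low-rank matrices. In: Advances in Neural Information Processing Systems 17 (2005)
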